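\documentclass[10pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\defeq}{:=}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\reset}{reset}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mGam}{\bm{\Gamma}}
\newcommand{\mLam}{\bm{\Lambda}}
\newcommand{\xk}[1]{\hat{\mathbf{x}}^{(#1)}}
\newcommand{\yk}[1]{\hat{\mathbf{y}}^{(#1)}}
\newcommand{\vk}[1]{\mathbf{v}^{(#1)}}
\newcommand{\xavg}{\bar{\mathbf{x}}^{(K)}}
\newcommand{\yavg}{\bar{\mathbf{y}}^{(K)}}
\newcommand{\ysign}{\tilde{\mathbf{y}}^{(K)}}
\newcommand{\xopt}{\hat{\mathbf{x}}_{\rm SLP}}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
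\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Complexity Bound for Sparse Label Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Jung's $O(1/K)$ bound for sparse label propagation, a primal-dual method that
minimizes the total variation of a partially labelled graph signal. The bound is obtained with its original constant, for every
initialization. We write the inequality needed for one iteration as the statement that an affine function is
nonpositive. The update rule says that this function is largest at the new iterate, where its sign follows from
$(p-q)^2\le 2p^2+2q^2$. The proof uses no duality theorem, no block metric and no estimate of cross terms. A chain with two nodes shows that
the constant is optimal.
\end{abstract}

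\section{Introduction}

Many datasets come with a graph that records which data points are similar, and with labels for only a few of these points
\cite{SSLBook}. If the labels are nearly constant on clusters, the missing ones can be estimated by the graph signal of least total variation
that agrees with the known ones. Sparse label propagation (SLP) \cite{SLP} approximates this signal by passing messages along edges.
It is the primal-dual method of Chambolle and Pock \cite{CP11} with diagonal preconditioning \cite{PC11}. Jung \cite[Thm.~1]{Jung}
bounded the excess total variation after $K$ iterations by an explicit multiple of $1/K$.

Two lines of argument are in use for such bounds. The first, due to \cite{CP11} and followed in \cite{Jung}, measures the distance of the
iterates from a comparison point. The extrapolation step produces cross terms. These are split into a part that telescopes and a part that is
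absorbed by the Cauchy--Schwarz and Young inequalities, and a boundary term is then estimated in the same way. The second line
starts from the observation of He and Yuan \cite{HY} that the method is a proximal point iteration in the metric of a block matrix.
It leads to the analysis in \cite{CP16} and to that of Lu and Yang \cite{LY}, which is the simplest earlier proof we know;
for a recent use see \cite[Sec.~5.1]{DY}. Its core takes four lines once the reformulation is in place and the block matrix is
known to be positive semidefinite. The constant it yields differs from that of \cite{Jung} and can be larger (see Section~\ref{sec_main}).

Our potential function is a sum of two squared distances, one of them to a corrected dual iterate. In this respect the nearest earlier work is that of
Banert, Upadhyaya and Giselsson \cite[Lemma~4]{BUG}. They treat a wider range of parameters using a five-term Lyapunov function centred at a saddle point,
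and our two squares are among their five terms. Corrections of this kind occur as algorithmic steps in the methods of Chen and Teboulle \cite{CT} and Tseng
\cite{Tseng}. Comparing the distances from a trial point to two successive corrected points is the mechanism of the hybrid proximal
extragradient method \cite{SS,MS}. We claim none of these ingredients as new.

\subsection{Contributions and Outline}

Our contribution is the proof. We show that the two squares suffice by themselves, for every feasible comparison point, and that
their decrease has to be checked at only one point, where the bilinear terms cancel. Sections~\ref{sec_setup} and~\ref{sec_slp} define the
problem and the iteration. Section~\ref{sec_main} states the bound, shows that its constant is optimal, and compares the argument with that of
\cite{LY}. The whole proof is in the Appendix and relies on no cited result.

\subsection{Notation}

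The entries of a vector $\vx$ are written $x[i]$. We put $\|\vx\|_1\defeq\sum_i|x[i]|$ and, for a positive definite matrix $\mathbf{A}$,
$\|\vx\|_{\mathbf{A}}^2\defeq\vx^T\mathbf{A}\vx$. The functions $\sign$, with $\sign(0)=0$, and $\clip(t)\defeq t/\max\{1,|t|\}$
act on vectors entry by entry. For matrices, $\|\cdot\|_2$ is the spectral norm.

\section{Problem Setting}
\label{sec_setup}

Let $(\nodes,\edges)$ be a finite undirected graph without loops or isolated nodes. Each edge $e=\{i,j\}$ has a weight $W_e=W_{i,j}>0$, and node $i$ has
weighted degree $d_i\defeq\sum_{e\ni i}W_e>0$. Name the two ends of each edge $e^+$ and $e^-$, in either order. The incidence matrix $\mD$ and the
total variation of a graph signal $\vx\in\mathbb{R}^{\nodes}$ are given by
\begin{equation*}
(\mD\vx)[e]\defeq W_e\big(x[e^+]-x[e^-]\big),\qquad \|\vx\|_{\rm TV}\defeq\|\mD\vx\|_1 .
\end{equation*}
Labels $\tilde{x}_i$ are known on a sampling set $\cM\subseteq\nodes$. The task is to approximate a signal
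\begin{equation}
\label{equ_problem}
\xopt\in\argmin_{\vx\in\cQ}\|\vx\|_{\rm TV},\qquad
\cQ\defeq\{\vx\in\mathbb{R}^{\nodes}: x[i]=\tilde{x}_i\text{ for all } i\in\cM\}.
\end{equation}
If there are several minimizers, $\xopt$ may be any of them.

\section{Sparse Label Propagation}
\label{sec_slp}

SLP maintains a signal $\xk{k}$ on the nodes and a signal $\yk{k}$ on the edges. Its step sizes are
\begin{equation*}
\mGam\defeq{\rm diag}\{1/(2d_i)\}_{i\in\nodes},\qquad \mLam\defeq{\rm diag}\{1/(2W_e)\}_{e\in\edges}.
\end{equation*}
Let $\reset(\vx)$ be the signal obtained from $\vx$ by overwriting $x[i]$ with $\tilde{x}_i$ for each $i\in\cM$.
Given $\xk{0}$ and $\yk{0}$, SLP sets $\xk{-1}\defeq\xk{0}$ and computes, for $k=0,1,\ldots$,
\begin{align}
\yk{k+1}&\defeq\clip\big(\yk{k}+\mLam\mD(2\xk{k}-\xk{k-1})\big), \label{equ_y}\\
\xk{k+1}&\defeq\reset\big(\xk{k}-\mGam\mD^T\yk{k+1}\big). \label{equ_x}
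\end{align}
For $k\ge1$ we therefore have $\xk{k}\in\cQ$ and $\yk{k}\in\cB\defeq[-1,1]^{\edges}$.

These are the steps of \cite[Alg.~1]{Jung}. That paper also writes them with the resolvents of $g^*$ and $h$, the indicator functions of $\cB$ and $\cQ$.
The two forms agree, because each resolvent minimizes a diagonally weighted squared distance over a product set and hence acts on each coordinate separately.
The usual convention $\xk{-1}=\xk{0}$ is implicit in the statement of \cite[Thm.~1]{Jung} and is used in its proof. We will see below that it cannot be dropped.

\section{Complexity of Sparse Label Propagation}
\label{sec_main}

The output of SLP is the average of its iterates. Its accuracy is governed by the following result.

\begin{theorem}[{Jung \cite[Thm.~1]{Jung}}]
\label{thm_main}
Run \eqref{equ_y}--\eqref{equ_x} from arbitrary $\xk{0}\in\mathbb{R}^{\nodes}$ and $\yk{0}\in\mathbb{R}^{\edges}$. For $K\ge1$ let
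\begin{equation*}
\xavg\defeq\frac1K\sum_{k=1}^K\xk{k},\qquad \yavg\defeq\frac1K\sum_{k=1}^K\yk{k},\qquad \ysign\defeq\sign(\mD\xavg).
\end{equation*}
Then
\begin{equation}
\label{equ_bound}
\|\xavg\|_{\rm TV}-\|\xopt\|_{\rm TV}\le\frac{1}{2K}\Big(\|\xk{0}-\xopt\|^2_{\mGam^{-1}}+\|\yk{0}-\ysign\|^2_{\mLam^{-1}}\Big),
\end{equation}
and $\|\yk{0}-\ysign\|_{\mLam^{-1}}$ is bounded uniformly in $K$.
\end{theorem}

The proof is given in the Appendix.

The theorem translates into an explicit iteration count. Suppose that all labels lie in $[-R,R]$, and let $w\defeq\sum_e W_e$.
Truncating a signal to $[-R,R]$ preserves the labels and does not increase the total variation, so we may choose $\xopt$ with entries in that interval.
For the zero initialization the two squares in \eqref{equ_bound} are then at most $4R^2w$ and $2w$. Hence any $K\ge(2R^2+1)w/\varepsilon$ guarantees accuracy $\varepsilon$.

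Long weighted chains are used in \cite{Jung} to show that the order $1/K$ is tight. If the initialization may vary, a single edge shows that the
factor $1/2$ is optimal too. Take $\nodes=\{1,2\}$, $\mD=(1,-1)$, $\cM=\{2\}$ and $\tilde{x}_2=0$, so that $\xopt=\mathbf{0}$.
With $\xk{k}=(t_k,0)^T$ and $\yk{k}=s_k$, the iteration is
\begin{equation*}
s_{k+1}=\clip(s_k+t_k-t_{k-1}/2),\qquad t_{k+1}=t_k-s_{k+1}/2 .
\end{equation*}
Fix $K\ge2$ and start from $s_0=1$ and $t_{-1}=t_0=K/2$. By induction, $s_k=1$ and $t_k=(K-k)/2$ for $0\le k\le K$, since these values
satisfy $t_k\ge t_{k-1}/2$ for $0\le k<K$. The two sides of \eqref{equ_bound} are $(K-1)/4$ and $K/4$, and their ratio tends to $1$.
The same graph shows the need for a convention on $\xk{-1}$: for $s_0=1$, $t_0=0$, $t_{-1}=4$ and $K=1$, the two sides would be $1/2$ and $0$.

We now compare the proof with the proximal point argument of \cite{LY}. Both need a bound on the step sizes, which is \eqref{equ_degree} below, and both end by
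summing a one-step inequality. To reach that inequality for SLP by the route of \cite{LY}, one regroups the iterates as $(\xk{k},\yk{k+1})$ and
rewrites the updates as an inclusion for the saddle subdifferential of the Lagrangian, preconditioned by
\begin{equation*}
\mathbf{P}=\begin{pmatrix}\mGam^{-1}&-\mD^T\\-\mD&\mLam^{-1}\end{pmatrix}.
\end{equation*}
One then deduces from the step size bound that $\mathbf{P}$ is positive semidefinite, and applies the subgradient inequalities and the three-point identity for $\mathbf{P}$.
In the Appendix, these steps are replaced by computing the gradient of an affine function and its value at one point.

Moreover, that route does not end at \eqref{equ_bound}. In place of the sum of squares in \eqref{equ_bound}, \cite[Thm.~1]{LY} gives
\begin{equation}
\label{equ_other}
\|\xk{0}-\xopt\|^2_{\mGam^{-1}}+\|\yk{1}-\ysign\|^2_{\mLam^{-1}}-2(\yk{1}-\ysign)^T\mD(\xk{0}-\xopt),
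\end{equation}
which can be larger. For example, take the chain on $\{1,2,3\}$ with $e^+$ the smaller end of each edge, weights $W_{1,2}=1$, $W_{2,3}=2$, and labels
$\tilde{x}_1=1$, $\tilde{x}_3=2$. Here $\xopt=(1,2,2)^T$. For the zero initialization and $K=1$ we get $\yk{1}=\mathbf{0}$, $\xk{1}=(1,0,2)^T$ and
$\ysign=(1,-1)^T$, so \eqref{equ_other} exceeds the sum of squares in \eqref{equ_bound} by $2$. A further argument is thus needed to obtain Theorem~\ref{thm_main} in that way.
Our potential is nonnegative by its form, and its initial value is exactly the constant in \eqref{equ_bound}.

Finally, the saving does not depend on the special form of \eqref{equ_problem}. Let $h$ and $g^*$ be any proper closed convex functions, with their resolvents
in place of $\reset$ and $\clip$. Add $h(\xk{k+1})-h(\vx)+g^*(\yk{k+1})-g^*(\vy)$ to the function $F$ in \eqref{equ_step}.
The updates say that the vectors in \eqref{equ_a} and \eqref{equ_b} satisfy $\va\in\partial h(\xk{k+1})$ and $\vb\in\partial g^*(\yk{k+1})$.
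So the new iterate is still a maximizer, and the maximum is still \eqref{equ_value}. It is nonpositive for any matrix $\mD$ and
positive definite $\mGam,\mLam$ with $\|\mGam^{1/2}\mD^T\mLam^{1/2}\|_2\le1$.\footnote{For SLP, \eqref{equ_degree} bounds this norm by $1/\sqrt2$, and a single edge attains that value.
The bound $1/2$ stated in \cite{Jung} is therefore too small. This does not affect the theorem, since the proof there only needs the norm to be less than $1$.}

\section{Conclusions}

The complexity bound for SLP follows from maximizing one affine function over the product of the label constraints and a cube.
The update rule identifies the maximizer, and the step sizes make the maximum nonpositive. This gives the theorem of \cite{Jung}
for all initializations and with its exact constant, which cannot be reduced.

\appendix[Proof of Theorem~\ref{thm_main}]

For $k\ge0$ put
\begin{equation*}
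\vk{k}\defeq\yk{k}+\mLam\mD(\xk{k}-\xk{k-1}),\qquad
\Phi_k(\vx,\vy)\defeq\tfrac12\|\vx-\xk{k}\|^2_{\mGam^{-1}}+\tfrac12\|\vy-\vk{k}\|^2_{\mLam^{-1}},
\end{equation*}
and note that $\vk{0}=\yk{0}$. Fix $k\ge0$. We claim that
\begin{equation}
\label{equ_step}
F(\vx,\vy)\defeq\vy^T\mD\xk{k+1}-(\yk{k+1})^T\mD\vx+\Phi_{k+1}(\vx,\vy)-\Phi_k(\vx,\vy)\le0\qquad\text{on }\cQ\times\cB .
\end{equation}

The quadratic terms cancel, so $F$ is affine. Its gradients in $\vx$ and in $\vy$ are
\begin{align}
\va&=\mGam^{-1}\big(\xk{k}-\mGam\mD^T\yk{k+1}-\xk{k+1}\big), \label{equ_a}\\
\vb&=\mD\xk{k+1}+\mLam^{-1}(\vk{k}-\vk{k+1})=\mLam^{-1}\big(\yk{k}+\mLam\mD(2\xk{k}-\xk{k-1})-\yk{k+1}\big). \label{equ_b}
\end{align}
Up to positive weights, these are the amounts removed by $\reset$ in \eqref{equ_x} and by $\clip$ in \eqref{equ_y}.
Thus $\va$ vanishes outside $\cM$, so $F$ does not depend on the choice of $\vx\in\cQ$. Also, $b[e]>0$ forces $\hat{y}^{(k+1)}[e]=1$, and $b[e]<0$ forces $\hat{y}^{(k+1)}[e]=-1$.
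Hence $F$ attains its maximum over $\cQ\times\cB$ at $(\xk{k+1},\yk{k+1})$.

At that point the first two terms of $F$ cancel. With $\vu\defeq\xk{k+1}-\xk{k}$, what remains is
\begin{equation}
\label{equ_value}
F(\xk{k+1},\yk{k+1})=\tfrac12\|\mLam\mD\vu\|^2_{\mLam^{-1}}-\tfrac12\|\vu\|^2_{\mGam^{-1}}-\tfrac12\|\yk{k+1}-\vk{k}\|^2_{\mLam^{-1}} .
\end{equation}
This is nonpositive by the standard degree estimate (cf.\ \cite[Lemma~2]{PC11})
\begin{equation}
\label{equ_degree}
\|\mLam\mD\vu\|^2_{\mLam^{-1}}=\tfrac12\sum_{\{i,j\}\in\edges}W_{i,j}\big(u[i]-u[j]\big)^2
\le\sum_{\{i,j\}\in\edges}W_{i,j}\big(u[i]^2+u[j]^2\big)=\tfrac12\|\vu\|^2_{\mGam^{-1}},
\end{equation}
which proves \eqref{equ_step}.

Sum \eqref{equ_step} over $k=0,\ldots,K-1$. Since $\Phi_K\ge0$,
\begin{equation*}
\vy^T\mD\xavg-(\yavg)^T\mD\vx\le\Phi_0(\vx,\vy)/K\qquad\text{on }\cQ\times\cB .
\end{equation*}
Take $\vx=\xopt$ and $\vy=\ysign$. Then $\vy^T\mD\xavg=\|\xavg\|_{\rm TV}$, and $(\yavg)^T\mD\vx\le\|\xopt\|_{\rm TV}$ because $\yavg\in\cB$.
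This gives \eqref{equ_bound}. The sequence $\|\yk{0}-\ysign\|_{\mLam^{-1}}$ is bounded because $\ysign$ lies in the finite set $\{-1,0,1\}^{\edges}$. \qed

\end{document}
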